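# The Exact Regret of KL-Shampoo: The Cost of Shared Gradient Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

*Two-sided preconditioning* underlies several of the best optimizers for matrix parameters. Shampoo estimates its two preconditioners separately and has $O(\sqrt T)$ regret. Its successor KL-Shampoo estimates each one from gradients whitened by the other, and no regret guarantee for it is known. We determine the worst-case regret of KL-Shampoo, up to constant factors, for every matrix shape $m\times n$. With accumulated statistics and fixed hyperparameters it is $\Theta(T^\rho)$, where

$$\rho=1-\frac12\left[\Big(\frac{m}{m+n}\Big)^m+\Big(\frac{n}{m+n}\Big)^n\right].$$

For $d\times d$ matrices this is $\Theta(T^{1-2^{-d}})$. Neither tuning nor grafting the step size restores the $\sqrt T$ rate. For stationary gradients, we compute the growth exponent of every eigenvalue of both preconditioners from the row and column subspaces that the gradients share. We also show that the undamped moving-average version can fail to converge on a smooth convex problem. Finally, one extra scalar statistic restores $O(\sqrt T)$ regret.

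## 1 Introduction

Most parameters of a neural network are arranged in matrices, and modern optimizers increasingly exploit this. Shampoo (Gupta et al., 2018) multiplies each gradient on the left and on the right by two matrices learned from past gradients. It comes with a *regret guarantee*: for fixed hyperparameters, its regret on any bounded gradient sequence is $O(\sqrt T)$. This implies the optimal $T^{-1/2}$ rate in stochastic convex optimization.

KL-Shampoo (Lin et al., 2025) changes how the two matrices are learned. It fits their Kronecker product to the second moment of the gradient in Kullback–Leibler divergence. The resulting update is *coupled*, since each factor is estimated through the inverse of the other. Lin et al. report that it outperforms Shampoo in language model training, and it has since been examined in several studies of such optimizers (Eschenhagen et al., 2026; Khona et al., 2026).

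The coupling puts the method outside the existing regret analyses. A Shampoo factor is a sum of bounded terms, so its size is known in advance. In KL-Shampoo, a small eigenvalue of one factor inflates the other, and this in turn keeps the eigenvalue small. We are led to ask:

> *Does KL-Shampoo keep the regret guarantee of Shampoo, and if not, what is its true rate?*

**Main contributions.** The guarantee is lost, and we find the exact rate.

- We determine the worst-case regret as a function of the horizon, the step size and the initialization (Theorem 2). With fixed hyperparameters it is always sublinear, but it is $O(\sqrt T)$ only for $1\times1$ matrices. To our knowledge, these are the first upper and lower regret bounds for the method.
- For stationary gradients, we show that shared row and column subspaces determine the growth exponents of both factors (Theorem 4). This gives a condition for $T^{1/2+o(1)}$ regret. It also gives fixed stochastic convex problems on which the error decays only about as fast as $T^{-1/d}$ (Corollary 5).
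- For every constant averaging parameter, we show that the undamped moving-average method can stall forever. With damping $\epsilon$, it can need $\Omega(1/\epsilon)$ steps (Theorem 6).
- We give a safeguard that restores $O(\sqrt T)$ regret (Proposition 7).

## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $e_i$ for basis vectors, and $E_{ij}=e_ie_j^\top$. We set $\operatorname{sign}(0)=1$.

### 2.1 Online matrix optimization

Let $\mathcal X\subset\mathbb R^{m\times n}$ be compact and convex, with $0$ in its interior and Frobenius diameter $D$. In round $t$ the learner picks $X_t\in\mathcal X$ and then receives a gradient $G_t$ with $\|G_t\|_F\le1$. The regret is

$$\mathrm{Reg}_T=\max_{X\in\mathcal X}\sum_{t=1}^T\langle G_t,X_t-X\rangle .$$

Shampoo accumulates $G_tG_t^\top$ and $G_t^\top G_t$ and preconditions with the inverse fourth roots of the two sums.

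### 2.2 Shared subspaces

We begin with an example. Suppose two tasks supply gradients. Those of the first lie in row 1, so they share a column space. Those of the second lie in column 1, so they share a row space. A diagonal Kronecker model assigns variance $u_iv_j$ to entry $(i,j)$. For $i,j\ge2$, a likelihood fit keeps $u_1v_j$ and $u_iv_1$ of constant order and drives $u_iv_j$ toward zero. But

$$u_1v_1=\frac{(u_1v_j)(u_iv_1)}{u_iv_j}.$$

So the fitted variance of entry $(1,1)$, which both tasks use, tends to infinity. The following standard notion, also called semistability, excludes such configurations.

**Definition (Balanced space).** For a linear space $\mathcal S$ of $m\times n$ matrices and a subspace $B\subseteq\mathbb R^n$, let $\mathcal SB=\operatorname{span}\{Gx:G\in\mathcal S,\ x\in B\}$. We call $\mathcal S$ *balanced* if $\dim(\mathcal SB)/m\ge\dim(B)/n$ for every $B$.

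Every $G\in\mathcal S$ is the sum of a matrix with columns in $\mathcal SB$ and a matrix with rows in $B^\perp$. Thus $\mathcal S$ is unbalanced exactly when it is covered by a shared column space and a shared row space whose relative dimensions sum to less than one. Any space splits into balanced pieces through its Harder–Narasimhan filtration.

**Lemma 1.** *Suppose the matrices in $\mathcal S$ have no common left or right null vector. In suitable orthonormal bases they are all block upper triangular, with diagonal blocks of sizes $m_k\times n_k$, where $m_k,n_k\ge1$ and*

$$n_1/m_1>\dots>n_K/m_K. \tag{1}$$

*For each $k$, the $k$-th diagonal blocks form a balanced space.*

*Proof.* The classical argument is recalled in Appendix A.1.

**Takeaway:** When gradients share small row and column subspaces, a Kronecker likelihood fit can overestimate the variance where these subspaces meet. An optimizer that trusts the fit will barely move there.

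## 3 KL-Shampoo

Throughout, put

$$a=\frac1n,\qquad b=\frac1m,\qquad p=\frac a{a+b}=\frac m{m+n},\qquad q=\frac b{a+b}=\frac n{m+n}.$$

The KL fit of a Kronecker product to the second moment of $G$ has stationarity conditions $U=a\,\mathbb E[GV^{-1}G^\top]$ and $V=b\,\mathbb E[G^\top U^{-1}G]$. KL-Shampoo tracks them by moving averages, starting from $U_0=\eta I$ and $V_0=\eta I$:

$$\begin{aligned}
U_t&=\beta_tU_{t-1}+(1-\beta_t)\big(a\,G_tV_{t-1}^{-1}G_t^\top+\epsilon I\big),\\
V_t&=\beta_tV_{t-1}+(1-\beta_t)\big(b\,G_t^\top U_{t-1}^{-1}G_t+\epsilon I\big).
\end{aligned}\tag{2}$$

Here $\epsilon\ge0$ is a damping parameter. The step is $-\gamma_tU_t^{-1/2}G_tV_t^{-1/2}$.

Regret bounds for AdaGrad and Shampoo are stated for accumulated statistics, because moving averages alone can cause linear regret (Reddi et al., 2018). We therefore start with the accumulated form.

**Algorithm 1 (KL-Shampoo with accumulation).** Given $\gamma,\eta>0$, set $X_1=0$, $U_0=\eta I$ and $V_0=\eta I$. In round $t$, receive $G_t$ and compute

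$$U_t=U_{t-1}+a\,G_tV_{t-1}^{-1}G_t^\top,\qquad V_t=V_{t-1}+b\,G_t^\top U_{t-1}^{-1}G_t, \tag{3}$$

$$X_{t+1}=\Pi_t\big(X_t-\gamma\,U_t^{-1/2}G_tV_t^{-1/2}\big).$$

Here $\Pi_t$ projects onto $\mathcal X$ in the norm $\|Y\|_{H_t}^2=\langle Y,H_tY\rangle$, where $H_tY=U_t^{1/2}YV_t^{1/2}$.

Algorithm 1 is an instance of (2). Let $w_0=1$ and $w_t=w_{t-1}+1/w_{t-1}$. Then $(U_t/w_t,V_t/w_t)$ obeys (2) with $\epsilon=0$ and $\beta_t=w_{t-1}/w_t\approx1-1/(2t)$. The matching step size is $\gamma_t=\gamma/w_t\approx\gamma/\sqrt{2t}$.

**Related work.** Three lines of research are closest to ours.

**Guarantees for structured preconditioners.** Duchi et al. (2011) analyzed full-matrix AdaGrad, and Gupta et al. (2018) extended the analysis to Shampoo. Sharper bounds hold for one-sided preconditioners (Xie et al., 2025; An et al., 2025), and Jiang et al. (2026) attain them without projections. Li et al. (2026) analyze AdamW-style Shampoo. In all these methods, each factor is built directly from the raw gradients. Our upper bound follows the template of Duchi et al. and Gupta et al. The new step is a sharp bound on the growth of the coupled factors.

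**KL-Shampoo.** Following Lin et al. (2025), recent work relates the method to spectral descent (Eschenhagen et al., 2026), compares KL with other Bregman divergences (Liu et al., 2026), and develops a projected variant (Sun and Wei, 2026). We know of no regret analysis of the coupled update. Our lower bounds are in the spirit of the counterexample of Reddi et al. (2018) for Adam, but the cause differs. Their example relies on a preconditioner that can decrease, whereas $H_t$ only increases.

**Operator scaling.** Recursion (3) is an online form of the flip-flop algorithm for matrix normal models (Dutilleul, 1999), which is the operator Sinkhorn iteration (Gurvits, 2004; Garg et al., 2020). The likelihood is bounded exactly when the samples span a balanced space (Améndola et al., 2021; Derksen and Makam, 2021). On unbalanced inputs, batch scaling methods diverge in a way that reveals the obstructing subspaces (Franks et al., 2023; Hirai and Sakabe, 2024). Theorem 4 is an online counterpart of these results. They concern a fixed input and do not address regret.

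## 4 Theoretical Analysis of KL-Shampoo

### 4.1 Worst-case regret

Recall that $\rho=1-(p^m+q^n)/2$. We have $\rho<1$ for every shape, and $\rho>1/2$ unless $m=n=1$.

**Theorem 2.** *Fix $m,n,\mathcal X$ and $\eta_0\in(0,1]$. For all large $T$, all $\gamma>0$ and all $\eta\in[\eta_0,\sqrt T]$, Algorithm 1 satisfies*

$$\sup_{G_1,\dots,G_T}\mathrm{Reg}_T=\Theta\left(\min\left\{T,\ \gamma\sqrt T+\frac\eta\gamma\Big(\frac T{\eta^2}\Big)^{\rho}\right\}\right).$$

*The implied constants and the threshold on $T$ depend only on $m,n,\mathcal X,\eta_0$.*

*Proof.* See Appendices A.3 and A.4.

The theorem has three consequences. First, fixed $\gamma$ and $\eta$ give regret $\Theta(T^\rho)$. This is $T^{3/4}$ for $2\times2$ matrices and $T^{7/8}$ for $3\times3$ matrices.

Second, tuning $\gamma$ to the horizon gives $\Theta\big(\sqrt T\,(T/\eta^2)^{(2\rho-1)/4}\big)$. For fixed $\eta$ and large square matrices, the exponent approaches $3/4$.

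Third, regret $O(\sqrt T)$ requires $\eta=\Omega(\sqrt T)$. Since $\eta I\preceq U_t,V_t\preceq(\eta+T/\eta)I$, both factors then stay within a constant multiple of their initial values. The optimal rate is available only when the initialization suppresses adaptation.

Practitioners often *graft* the step length from another optimizer. This does not improve on the tuned rate.

**Proposition 3.** *Let $m,n\ge2$, $\mathcal X=[-1,1]^{m\times n}$ and $\eta\in[\eta_0,\sqrt T]$. Replace $\gamma$ by any deterministic rule $\gamma_t(G_1,\dots,G_t)\ge0$ whose unprojected steps have entries in $[-1,1]$. For large $T$, the worst-case regret is $\Omega\big(\sqrt T\,(T/\eta^2)^{(2\rho-1)/4}\big)$.*

*Proof.* See Appendix A.5.

### 4.2 Stationary gradients

The worst-case sequence visits rows and columns in a careful order. When the gradient statistics are stationary, the growth exponents depend only on the shared subspaces.

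**Theorem 4.** *Fix $\gamma,\eta>0$. Suppose that, in fixed orthonormal bases, all $G_t$ are block upper triangular with block sizes satisfying (1). Suppose also that for each $k$, the empirical second moment*

$$\frac1T\sum_{t\le T}\operatorname{vec}(G_t^{kk})\operatorname{vec}(G_t^{kk})^\top$$

*of the $k$-th diagonal block converges to a matrix whose range is a balanced space. Define*

$$\alpha_k=\frac{an_k}{an_k+bm_k},\qquad A=\bigoplus_k\alpha_kI_{m_k},\qquad A'=\bigoplus_k(1-\alpha_k)I_{n_k}.$$

*Then Algorithm 1 satisfies*

$$t^{-o(1)}t^{A}\preceq U_t\preceq t^{o(1)}t^{A},\qquad t^{-o(1)}t^{A'}\preceq V_t\preceq t^{o(1)}t^{A'},$$

*and $\mathrm{Reg}_T\le T^{(1+\alpha_1-\alpha_K)/2+o(1)}$.*

*Proof.* See Appendix A.6.

By Lemma 1, the theorem applies almost surely to any bounded i.i.d. sequence. Common null directions keep the eigenvalue $\eta$ and can be removed first, with $a$ and $b$ unchanged. If the support spans a balanced space, for example if the gradient covariance is nonsingular, then $K=1$ and the regret is at most $T^{1/2+o(1)}$.

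For $m=n=d\ge2$ we always have $\alpha_1-\alpha_K\le1-2/d$. The average regret is therefore at most $T^{-1/d+o(1)}$. The next result uses gradients that satisfy the hypotheses of Theorem 4 and shows that this rate is sharp.

**Corollary 5.** *Let $m=n=d\ge3$ and $\mathcal X=[-1,1]^{d\times d}$, and fix $\gamma,\eta,\delta>0$. There are a smooth convex function $f$ on $\mathcal X$ and an unbiased gradient oracle bounded by 1 with the following property. Almost surely, for all large $T$, every convex combination $X$ of the iterates $X_1,\dots,X_T$ has*

$$f(X)-\min_{\mathcal X}f\ge T^{-1/d-\delta}.$$

*Proof.* See Appendix A.7.

On the same problem, the averaged Shampoo iterate has expected error $O(T^{-1/2})$.

### 4.3 Moving averages

In practice $\beta_t=\beta$ is constant and there is no projection:

$$X_{t+1}=X_t-\gamma_tU_t^{-1/2}M_tV_t^{-1/2}. \tag{4}$$

We allow any $M_t$ with $\|M_t\|\le1$, which covers both the gradient and its momentum average.

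**Theorem 6.** *Let $m,n\ge2$ with $(m,n)\ne(2,2)$, and let $\beta\in(0,1)$ and $\eta>0$. Let $i_t$ cycle through $2,\dots,m$ and $j_t$ through $2,\dots,n$. Suppose*

$$G_t=g_tE_{11}\pm\tfrac12E_{1j_t}\pm\tfrac12E_{i_t1},$$

*with arbitrary signs and arbitrary $|g_t|\le1/2$. There are $C>0$ and $\lambda>1$, depending only on $m,n,\beta,\eta$, such that for every $\epsilon\ge0$ the iterates of (2) and (4) satisfy*

$$|(X_{t+1}-X_t)_{11}|\le C\gamma_t(\lambda^{-t}+\epsilon).$$

*Proof.* See Appendix A.8.

Take $f(X)=\phi(X_{11})$, where $\phi$ is smooth, convex and $\tfrac12$-Lipschitz. With $g_t=\phi'((X_t)_{11})$ and independent random signs, $G_t$ is the gradient plus bounded symmetric noise. If $\epsilon=0$ and $\gamma_t$ grows at most polynomially, entry $(1,1)$ travels a bounded total distance, and the bound does not depend on $\phi$. A minimizer farther away is never approached. If $\epsilon>0$ and $\gamma_t\le1$, covering a large constant distance takes $\Omega(1/\epsilon)$ steps.

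### 4.4 A safeguard

All these failures come from steps that are too short in some direction. A floor on the step removes them from the regret bound.

**Proposition 7.** *Let $S_t=\eta^2+\sum_{s\le t}\|G_s\|_F^2$. In Algorithm 1, replace $H_t$ by $\widetilde H_t=(H_t^{-1}+S_t^{-1/2}I)^{-1}$, so that the step direction is $U_t^{-1/2}G_tV_t^{-1/2}+G_t/\sqrt{S_t}$. Then, for all $\gamma,\eta>0$,*

$$\mathrm{Reg}_T\le\Big(\frac{mnD^2}{2\gamma}+\gamma\big(n\sqrt{mn}+1\big)\Big)\sqrt{S_T}.$$

*Proof.* See Appendix A.3.

### 4.5 Comparison principle

Our main tool is that (3) preserves a mixed order. Write $(U,V)\trianglelefteq(U',V')$ if $U\preceq U'$ and $V\succeq V'$. Define $\operatorname{dist}\big((U,V),(U',V')\big)$ as the least $s\ge0$ such that

$$(e^{-s}U,e^{s}V)\trianglelefteq(U',V')\trianglelefteq(e^{s}U,e^{-s}V).$$

This is Thompson's metric on pairs of positive definite matrices. The next lemma is an instance of a standard principle for monotone homogeneous maps (Lemmens and Nussbaum, 2012).

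**Lemma 8.** *For a fixed gradient, update (3) preserves $\trianglelefteq$ and does not increase $\operatorname{dist}$.*

*Proof.* Inversion reverses $\preceq$, which gives the first claim. The update also commutes with $(U,V)\mapsto(cU,V/c)$. Applying it to the two inequalities that define $\operatorname{dist}$ gives the second. ∎

The same monotonicity lets us bound the matrix recursion by a recursion with a single row. This yields the growth estimate behind Theorem 2.

**Proposition 9.** *Let $\eta\ge\eta_0$ and $\tau=1+\eta^{-2}\sum_{t\le T}\|G_t\|_F^2$. There is $C=C(m,n,\eta_0)$ such that*

$$\|U_T\|\le C\eta\,\tau^{1-q^n},\qquad\|V_T\|\le C\eta\,\tau^{1-p^m}.$$

*Proof.* See Appendix A.2.

## 5 Discussion

KL-Shampoo with accumulation is a no-regret method, but on square matrices its worst-case exponent approaches 1 exponentially fast in the dimension. Under stationary noise, its growth exponents are set by the row and column subspaces that the gradients share. With constant averaging and no damping, it can stop making progress.

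Our bounds are sharp in the horizon for each fixed shape. We have not optimized how their constants depend on the dimension. We also do not claim that the hard sequences arise in network training. The analysis does suggest a cheap diagnostic, which is to compare the largest fitted variance $\|U_t\|\|V_t\|$ with the observed total $S_t$. Measuring this ratio in multi-task training, where gradients may share subspaces, is a natural next step.

## A Appendix

In A.2–A.5, the symbols $c$, $C$ and $O(\cdot)$ hide positive constants that depend only on $m,n,\mathcal X,\eta_0$. We will use the following form of Cauchy–Schwarz, valid for $U\succ0$ and $w\ne0$:

$$U^{-1}\succeq\frac{ww^\top}{w^\top Uw}. \tag{5}$$

### A.1 Proof of Lemma 1

Among the nonzero subspaces that maximize $\dim B/\dim\mathcal SB$, choose $B_1$ of largest dimension. Put $A_1=\mathcal SB_1$, $m_1=\dim A_1$ and $n_1=\dim B_1$. The restrictions $B_1\to A_1$ form a balanced space, because the ratio is maximal.

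If $B_1=\mathbb R^n$, then $A_1=\mathbb R^m$ and we are done. Otherwise, let $\mathcal S'$ consist of the compressions $B_1^\perp\to A_1^\perp$. For nonzero $B\subseteq B_1^\perp$ we have $\dim\mathcal S(B_1+B)=m_1+\dim\mathcal S'B$. The choice of $B_1$ then gives

$$\dim\mathcal S'B>(m_1/n_1)\dim B.$$

Hence $\mathcal S'$ has no common right null vector, and all its ratios are below $n_1/m_1$. Also $\mathcal S'B_1^\perp=A_1^\perp$, so it has no common left null vector. Induction on $\mathcal S'$ finishes the proof. ∎

### A.2 Proof of Proposition 9

Dividing $U_t$, $V_t$ and $G_t$ by $\eta$ preserves (3). So assume $\eta=1$ and $\|G_t\|_F^2\le\Lambda:=\eta_0^{-2}$.

**Reduction to one row.** Fix a unit vector $w\in\mathbb R^m$ and let $g_t=G_t^\top w$. Starting from $u_0=1$ and $W_0=I_n$, define

$$u_t=u_{t-1}+a\,g_t^\top W_{t-1}^{-1}g_t,\qquad W_t=W_{t-1}+\frac b{u_{t-1}}\,g_tg_t^\top .$$

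We claim that $w^\top U_tw\le u_t$ and $V_t\succeq W_t$. Suppose this holds at time $t-1$. Then $g_t^\top V_{t-1}^{-1}g_t\le g_t^\top W_{t-1}^{-1}g_t$, and (5) gives $G_t^\top U_{t-1}^{-1}G_t\succeq g_tg_t^\top/u_{t-1}$. So it holds at time $t$. It remains to bound $u_T$.

**A conservation law.** Let $z_t=g_t^\top W_{t-1}^{-1}g_t/u_{t-1}$, so that $z_t\le\Lambda/u_{t-1}\le\Lambda$. Then

$$u_t=(1+az_t)\,u_{t-1},\qquad\det W_t=(1+bz_t)\det W_{t-1}.$$

Moreover,

$$\sum_tz_t^2\le\Lambda\sum_t\frac{z_t}{u_{t-1}}\le\frac{\Lambda(1+a\Lambda)}a\sum_t\Big(\frac1{u_{t-1}}-\frac1{u_t}\Big)\le C.$$

Both $a^{-1}\log(1+az)$ and $b^{-1}\log(1+bz)$ lie in $[z-z^2/2,\,z]$. Since $a/b=p/q$, summing gives

$$c\,(\det W_t)^{p/q}\le u_t\le C\,(\det W_t)^{p/q}\qquad\text{for all }t. \tag{6}$$

**A chain of symmetric polynomials.** Let $\pi_k(t)$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $W_t$, with $\pi_0=1$. It equals the sum of the principal $k\times k$ minors in any orthonormal basis. Use an eigenbasis of $W_{t-1}$, with eigenvalues $\lambda_i$. In round $t$, the minor indexed by a set $I$ increases by

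$$\frac b{u_{t-1}}\sum_{i\in I}g_{t,i}^2\prod_{j\in I\setminus\{i\}}\lambda_j .$$

Summing over $I$ gives

$$0\le\pi_k(t)-\pi_k(t-1)\le\frac{b\,\|g_t\|^2}{u_{t-1}}\,\pi_{k-1}(t-1). \tag{7}$$

Because $W_t\succeq I$, we have $1\le\pi_k(t)\le\binom nk\det W_t$. With (6) and $u_t\le(1+a\Lambda)u_{t-1}$, this yields $\pi_k(t)^{p/q}\le Cu_{t-1}$. Now $1/q=1+p/q$, so convexity and (7) give, for $t\le T$,

$$\pi_k(t)^{1/q}-\pi_k(t-1)^{1/q}\le\tfrac1q\,\pi_k(t)^{p/q}\big(\pi_k(t)-\pi_k(t-1)\big)\le C\|g_t\|^2\,\pi_{k-1}(T).$$

Summing over $t$, we obtain $\pi_k(T)\le C\big(\tau\,\pi_{k-1}(T)\big)^q$. By induction on $k$,

$$\det W_T=\pi_n(T)\le C\tau^{q+q^2+\dots+q^n}.$$

Finally, $(p/q)(q+\dots+q^n)=1-q^n$, so (6) gives $u_T\le C\tau^{1-q^n}$. The constant does not depend on $w$, which proves the bound on $\|U_T\|$. Transposing all gradients gives the bound on $\|V_T\|$. ∎

### A.3 Upper bound in Theorem 2, and proof of Proposition 7

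We first recall the argument of Duchi et al. (2011). Projection is nonexpansive, so for $X\in\mathcal X$,

$$2\gamma\langle G_t,X_t-X\rangle\le\|X_t-X\|_{H_t}^2-\|X_{t+1}-X\|_{H_t}^2+\gamma^2\langle G_t,H_t^{-1}G_t\rangle .$$

If the operators $H_t$ are nondecreasing, then $\|X_t-X\|^2_{H_t-H_{t-1}}\le D^2\operatorname{tr}(H_t-H_{t-1})$. Summing gives

$$\mathrm{Reg}_T\le\frac{D^2}{2\gamma}\operatorname{tr}H_T+\frac\gamma2\sum_{t=1}^T\langle G_t,H_t^{-1}G_t\rangle . \tag{8}$$

In Algorithm 1, $H_t^2$ is the Kronecker product of two nondecreasing positive definite matrices. The square root is operator monotone, so (8) applies.

**Lemma 10.** *Algorithm 1 satisfies $\sum_t\langle G_t,H_t^{-1}G_t\rangle\le2n\big(mn\sum_t\|G_t\|_F^2\big)^{1/2}$.*

*Proof.* Following Gupta et al. (2018), we compare with full-matrix AdaGrad. Write $V=V_{t-1}$. For any $Y$,

$$\langle Y,(H_t^2-H_{t-1}^2)Y\rangle\ge\langle Y,(U_t-U_{t-1})YV\rangle=a\,\|V^{-1/2}G_t^\top YV^{1/2}\|_F^2\ge\frac{\langle G_t,Y\rangle^2}{n^2}.$$

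The last step uses $\|Z\|_F^2\ge(\operatorname{tr}Z)^2/n$. Put $\Gamma_t=\sum_{s\le t}\operatorname{vec}(G_s)\operatorname{vec}(G_s)^\top$ and $N_t=\eta^2I+\Gamma_t/n^2$. Then $H_t^2\succeq N_t$, so $H_t^{-1}\preceq N_t^{-1/2}$. Concavity of $N\mapsto\operatorname{tr}N^{1/2}$ gives

$$\langle G_t,N_t^{-1/2}G_t\rangle\le2n^2\big(\operatorname{tr}N_t^{1/2}-\operatorname{tr}N_{t-1}^{1/2}\big).$$

The sum over $t$ is at most $2n\operatorname{tr}\Gamma_T^{1/2}\le2n(mn\operatorname{tr}\Gamma_T)^{1/2}$. ∎

For $\eta\le\sqrt T$, Proposition 9 gives

$$\operatorname{tr}H_T\le mn\big(\|U_T\|\|V_T\|\big)^{1/2}\le C\eta\,(T/\eta^2)^\rho .$$

Together with (8), Lemma 10 and the trivial bound $\mathrm{Reg}_T\le DT$, this proves the upper bound in Theorem 2.

For Proposition 7, the operators $\widetilde H_t$ are also nondecreasing, and $\operatorname{tr}\widetilde H_T\le mn\sqrt{S_T}$. The sum in (8) increases by $\sum_t\|G_t\|_F^2/\sqrt{S_t}\le2\sqrt{S_T}$. Substituting these bounds and Lemma 10 into (8) proves the claim. ∎

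### A.4 Lower bound in Theorem 2

Suppose each gradient has at most one nonzero entry in every row and column. Then both factors stay diagonal, and we write their current entries as $u_i$ and $v_j$. A gradient entry $g$ at position $(i,j)$ acts by

$$u_i\leftarrow(1+az)\,u_i,\qquad v_j\leftarrow(1+bz)\,v_j,\qquad z=\frac{g^2}{u_iv_j}. \tag{9}$$

The sign of $g$ plays no role in (9). The learner is deterministic, so signs chosen from its iterates still define a fixed gradient sequence.

**Lemma 11.** *For large $T$ and $\eta\in[\eta_0,\sqrt T]$, there is a sequence of at most $T/2$ single-entry gradients, each with $|g|\le1$ and $z\le T^{-2/3}$, after which*

$$\sqrt{u_1v_1}\ge h:=c\,\eta\,(T/\eta^2)^\rho .$$

*If $m,n\ge2$, then also $u_mv_n\le CT$.*

*Proof.* Let $N=(a+b)T/(4(m+n))$. To *saturate* position $(i,j)$, play it with $g^2=\min\{1,T^{-2/3}u_iv_j\}$ for as long as $u_iv_j<N$.

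Each such round raises $u_iv_j$ by at least $(a+b)g^2$. A saturation therefore takes at most $O(T^{2/3}\log T)+N/(a+b)$ rounds. For large $T$, any $m+n-1$ saturations take at most $T/2$ rounds.

Put $\ell=\log(T/\eta^2)\ge0$, $x_i=\log(u_i/\eta)$ and $y_j=\log(v_j/\eta)$. Call $L=(\ell-x_i-y_j)_+$, evaluated at the start of a saturation, its *slack*. A nonempty saturation ends with $u_iv_j\in[N,4N]$. So every saturation, empty or not, raises $x_i+y_j$ by $L+O(1)$.

During a saturation, $\sum z=O(\log T)$, and hence $\sum z^2=O(1)$. By (9), $x_i$ rises by $a\sum z+O(1)$ and $y_j$ rises by $b\sum z+O(1)$. Thus $x_i$ rises by $pL+O(1)$ and $y_j$ rises by $qL+O(1)$.

Now saturate the positions

$$(1,1),(1,2),\dots,(1,n),\ (2,1),\dots,(m,1)$$

in this order. Induction gives the following values, each up to $O(1)$:

- After $(1,j)$, we have $x_1=(1-q^j)\ell$ and $y_j=q^j\ell$. In particular, $y_1=(1-p)\ell$ at the end of the first row.
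- After $(i,1)$ with $i\ge2$, we have $y_1=(1-p^i)\ell$ and $x_i=p^i\ell$.

At the end, $x_1+y_1=2\rho\ell+O(1)$. If $m,n\ge2$, then $x_m+y_n=(p^m+q^n)\ell+O(1)\le\ell+O(1)$. ∎

Choose $r>0$ with $[-r,r]^{m\times n}\subseteq\mathcal X$, and write $\xi_t=(X_t)_{11}$. We give one sequence for each term in the theorem.

**The term $\gamma\sqrt T$.** Play $G_t=\operatorname{sign}(\xi_t)E_{11}$ in every round. By (9), $\|H_t\|=\sqrt{u_1v_1}\le C\sqrt T$. The point $X_{t+1}$ minimizes $\gamma\langle G_t,X\rangle+\frac12\|X-X_t\|_{H_t}^2$ over $\mathcal X$. Comparing it with $(1-\theta)X_t-\theta rG_t\in\mathcal X$, for $\theta\in[0,1]$, gives

$$\langle G_t,X_t-X_{t+1}\rangle\ge\theta r-\frac{\theta^2D^2\|H_t\|}{2\gamma}.$$

Optimizing over $\theta$ yields $|\xi_t|+|\xi_{t+1}|\ge c\min\{1,\gamma/\sqrt T\}$. The regret against $X=0$ is therefore

$$\sum_t|\xi_t|\ge c\min\{T,\gamma\sqrt T\}.$$

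**The term $h/\gamma$.** Note that $h\le CT$. If $\gamma>T^{1/4}$, then $h/\gamma\le C\gamma\sqrt T$, and the first sequence already suffices. So assume $\gamma\le T^{1/4}$.

Play the sequence of Lemma 11, giving each gradient the sign of the corresponding entry of $X_t$. The learner's loss in these rounds is nonnegative. Each step moves one entry in the direction of zero, by at most $\gamma\sqrt z\le T^{-1/12}\le r/4$. All entries therefore stay in $[-r/4,r/4]$, and no projection occurs.

Let $\sigma$ be the sign of the sum of the $(1,1)$ gradient entries so far. In the remaining rounds, of which there are at least $T/2$, play $\sigma\mu E_{11}$ with

$$\mu=\min\Big\{1,\frac{rh}{4\gamma T}\Big\}.$$

Entry $(1,1)$ moves by at most $\gamma\mu T/h\le r/4$ in total, so $|\xi_t|\le r/2$ throughout. The comparator $-\sigma rE_{11}$ has nonpositive total loss in the first phase. In each later round it beats the learner by at least $\mu r/2$. Hence

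$$\mathrm{Reg}_T\ge\mu rT/4\ge c\min\{T,h/\gamma\}.$$

Taking the worse of the two sequences completes the proof of Theorem 2. ∎

### A.5 Proof of Proposition 3

With diagonal factors, projection onto the cube is entrywise clipping. First play the sequence of Lemma 11, with signs chosen as in A.4, so that the learner's loss is nonnegative. Let $M$ be the sum of the $(1,1)$ gradient entries so far, and let $\sigma$ be the sign of the current $(1,1)$ entry of the iterate. Let $T'\ge T/2$ be the number of remaining rounds.

Put $R=(T/\eta^2)^{\rho-1/2}$ and $\mu_0=\kappa\sqrt{R/T}$, where $\kappa>0$ is a small constant. Since $R\le C\sqrt T$, we have $\mu_0\le1/4$ for large $T$. Choose $\mu\in\{\mu_0,2\mu_0\}$ such that $|M+\sigma\mu T'|\ge\mu_0T'/2$. Writing $y_t=(X_t)_{mn}$, play

$$G_t=\sigma\mu E_{11}+\tfrac12\operatorname{sign}(y_t)E_{mn}$$

in all remaining rounds. By Lemma 11 and (9), $u_1v_1\ge cTR^2$ and $u_mv_n\le CT$ throughout this phase.

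Let $\delta_t\in[0,1]$ be the length of the step on entry $(m,n)$, and let $\Delta=\sum_t\delta_t$ over this phase. That step points toward zero and is never clipped, so $|y_t|+|y_{t+1}|\ge\delta_t$. The learner's loss on this entry is thus $\frac12\sum_t|y_t|\ge(\Delta-1)/4$.

In the same round, entry $(1,1)$ moves by at most

$$2\mu\,\delta_t\sqrt{\frac{u_mv_n}{u_1v_1}}\le\frac{C\mu_0\delta_t}{R}.$$

It starts with sign $\sigma$, so the learner's loss on it is at least $-2\mu_0T\cdot C\mu_0\Delta/R=-2C\kappa^2\Delta$.

Choose $\kappa$ with $2C\kappa^2\le1/4$. The learner's total loss is then at least $-1/4$. One of the comparators $\pm E_{11}$ has total loss at most $-\mu_0T/4$. Therefore $\mathrm{Reg}_T\ge(\kappa\sqrt{RT}-1)/4$, as claimed. ∎

### A.6 Proof of Theorem 4

We construct an approximate solution of (3) and then apply Lemma 8. Write the limiting second moment of block $k$ as $\sum_l\operatorname{vec}(Z_l)\operatorname{vec}(Z_l)^\top$, and define

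$$\Phi_k(Y)=\sum_lZ_lYZ_l^\top,\qquad\Phi_k^*(Y)=\sum_lZ_l^\top YZ_l .$$

The next lemma is a form of Gurvits's (2004) scaling theorem. We include a proof for real rectangular matrices.

**Lemma 12.** *For every $\zeta>0$ there are $P_k,Q_k\succ0$ such that*

$$\big\|aP_k^{-1/2}\Phi_k(Q_k^{-1})P_k^{-1/2}-\alpha_kI\big\|\le\zeta,\qquad\big\|bQ_k^{-1/2}\Phi_k^*(P_k^{-1})Q_k^{-1/2}-(1-\alpha_k)I\big\|\le\zeta .$$

*Proof.* Order eigenvalues decreasingly. If $\Pi$ is an orthogonal projector of rank $j\ge1$, balance implies that $\Phi_k(\Pi)$ has rank at least $\lceil jm_k/n_k\rceil$. By compactness, its eigenvalue of that index is at least some $c>0$, uniformly in $\Pi$.

Any $Y\succ0$ dominates $\lambda_j(Y)$ times a projector of rank $j$. Hence, for $s\in(0,1]$,

$$\lambda_{\lceil sm_k\rceil}(\Phi_k(Y))\ge c\,\lambda_{\lceil sn_k\rceil}(Y).$$

Integrating the logarithm over $s$ gives $(\det\Phi_k(Y))^{1/m_k}\ge c\,(\det Y)^{1/n_k}$.

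Let $\kappa=m_k\alpha_k/a=n_k(1-\alpha_k)/b$, and define

$$\psi(P,Q)=\operatorname{tr}\big(P^{-1}\Phi_k(Q^{-1})\big)+\kappa x,\qquad x=\frac{\log\det P}{m_k}+\frac{\log\det Q}{n_k}.$$

By the AM–GM inequality, $\psi\ge m_kce^{-x}+\kappa x$, so $\psi$ is bounded below. In particular $\Phi_k(Q^{-1})$ and $\Phi_k^*(P^{-1})$ are nonsingular.

Replacing $P$ by $P^+=(a/\alpha_k)\Phi_k(Q^{-1})$ lowers $\psi$ by $(\kappa/m_k)\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i$ are the eigenvalues of $P^{-1}P^+$. Along a minimizing sequence this decrease tends to zero, so every $\nu_i$ tends to 1. The same argument applies to $Q$. A late enough term of the sequence satisfies both inequalities. ∎

Fix $\zeta\in(0,1/4)$, and define the reference path

$$\bar U_t=\bigoplus_kt^{\alpha_k}P_k,\qquad\bar V_t=\bigoplus_kt^{1-\alpha_k}Q_k .$$

Let $t'=\lceil(1+\zeta)t\rceil$. For $t<s\le t'$, put $\widehat G_s=\bar U_t^{-1/2}G_s\bar V_t^{-1/2}$. Block $(k,l)$ of $\sqrt t\,\widehat G_s$ equals

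$$t^{-(\alpha_k-\alpha_l)/2}\,P_k^{-1/2}G_s^{kl}Q_l^{-1/2}.$$

This is zero for $k>l$. For $k<l$ it tends to zero uniformly as $t\to\infty$, because (1) gives $\alpha_k>\alpha_l$.

For the diagonal blocks, $t^{-1}\sum_{t<s\le t'}\operatorname{vec}(G_s^{kk})\operatorname{vec}(G_s^{kk})^\top$ tends to $\zeta$ times the limiting second moment. Lemma 12 therefore gives, for all large $t$,

$$\Big\|a\sum_{t<s\le t'}\widehat G_s\widehat G_s^\top-\zeta A\Big\|\le2\zeta^2,\qquad\Big\|b\sum_{t<s\le t'}\widehat G_s^\top\widehat G_s-\zeta A'\Big\|\le2\zeta^2 . \tag{10}$$

Run (3) from $(\bar U_t,\bar V_t)$ on $G_{t+1},\dots,G_{t'}$. After congruence by $\bar U_t^{-1/2}$ and $\bar V_t^{-1/2}$, which preserves $\operatorname{dist}$, this becomes (3) started from $(I,I)$ with gradients $\widehat G_s$.

Both factors are nondecreasing, so by (10) they stay between $I$ and $(1+2\zeta)I$. Substituting these bounds back into (3) shows that the run ends at

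$$\big(I+\zeta A+O(\zeta^2),\ I+\zeta A'+O(\zeta^2)\big),$$

with absolute constants. Under the same congruence, $(\bar U_{t'},\bar V_{t'})$ becomes $\big((t'/t)^A,(t'/t)^{A'}\big)$, which has the same expansion for large $t$.

Let $d_t=\operatorname{dist}\big((U_t,V_t),(\bar U_t,\bar V_t)\big)$. Lemma 8 and the triangle inequality now give

$$d_{t'}\le d_t+O(\zeta^2)\qquad\text{for all large }t.$$

Reaching time $T$ takes $O(\zeta^{-1}\log T)$ such windows. Inside a window, both paths are nondecreasing in each factor, and the reference path changes by a factor of at most 2. Hence $\limsup_td_t/\log t=O(\zeta)$.

The reference path stays at a constant distance from $(t^A,t^{A'})$. Since $\zeta$ was arbitrary,

$$\operatorname{dist}\big((U_t,V_t),(t^A,t^{A'})\big)=o(\log t).$$

This is the first claim. It implies $\operatorname{tr}H_T\le T^{(1+\alpha_1-\alpha_K)/2+o(1)}$, and the regret bound follows from (8) and Lemma 10. ∎

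### A.7 Proof of Corollary 5

Choose an integer $k\ge3$ with $k/((k-2)d)<1/d+\delta$. Let $\kappa=\min\{2^{1-k},\eta/(2\gamma)\}$, and set

$$f(X)=\frac\kappa{2k}(1-X_{11})^k .$$

With probability $1/2$, the oracle returns $-\kappa(1-X_{11})^{k-1}E_{11}$. Otherwise it returns a uniformly random element of $\{\pm E_{1j},\pm E_{j1}:2\le j\le d\}$. It is unbiased and bounded by 1. The factors stay diagonal, so projection is entrywise clipping.

After moving column 1 to the end, the gradients are block upper triangular. Their diagonal blocks have sizes $1\times(d-1)$ and $(d-1)\times1$. These blocks are i.i.d. over time, with nonsingular second moments, so Theorem 4 applies almost surely. It gives $\alpha_1=1-\alpha_2=1-1/d$, and hence $\sqrt{u_1v_1}=t^{1-1/d+o(1)}$ at time $t$.

Let $y_t=1-(X_t)_{11}$, so $y_1=1$. Then

$$y_{t+1}=y_t\big(1-s_ty_t^{k-2}\big),\qquad0\le s_t\le\frac{\gamma\kappa}{\sqrt{u_1v_1}}\le\frac12 .$$

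Thus $y_t$ is positive and nonincreasing, and $y_{t+1}^{-(k-2)}\le y_t^{-(k-2)}+C_ks_t$ for a constant $C_k$. Since $\sum_{t\le T}s_t\le T^{1/d+o(1)}$, we obtain

$$y_T^k\ge T^{-k/((k-2)d)-o(1)}.$$

Every convex combination $X$ of the first $T$ iterates has $1-X_{11}\ge y_T$. As $\min_{\mathcal X}f=0$, the claim follows. ∎

### A.8 Proof of Theorem 6

We build an explicit periodic lower bound in the mixed order. Let $J=n-1$, $a'=(1-\beta)a/4$ and $b'=(1-\beta)b/4$. For $\lambda\in[1,1/\beta)$ and $c_1\ge0$, consider the linear system

$$L_{k+1}=\lambda(\beta L_k+c_1)\quad(0\le k<J-1),\qquad L_0=\lambda(\beta L_{J-1}+b'+c_1). \tag{11}$$

It has a unique solution, which is positive and continuous in $(\lambda,c_1)$. At $(\lambda,c_1)=(1,0)$ we have $L_{J-1}=b'\beta^{J-1}/(1-\beta^J)$, so

$$\frac{a'}{L_{J-1}}\ge\frac ab\,J(1-\beta)=\frac{m(n-1)}n\,(1-\beta)>1-\beta .$$

The last inequality holds because $(m-1)(n-1)>1$. By continuity, we can fix $\lambda\in(1,1/\beta)$ and $c_1>0$ such that

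$$\beta+a'/L_{J-1}\ge\lambda . \tag{12}$$

Let $c_0=\min\{\eta,\min_kL_k/\eta\}$ and $\underline u_t=\min\{c_0\lambda^t,c_1/\epsilon\}$, with $c_1/0=\infty$. Then $\underline u_{t+1}\le\lambda\underline u_t$ and $\epsilon\le c_1/\underline u_t$.

For $j\ge2$, let $k(j,t)\in\{0,\dots,J-1\}$ be the number of rounds since the cycle $(j_s)$ last visited $j$, extending the cycle to $s\le0$. We claim that for all $t\ge0$,

$$U_t\succeq\underline u_t\,e_1e_1^\top,\qquad(V_t)_{jj}\le L_{k(j,t)}/\underline u_t\quad(j\ge2). \tag{13}$$

The choice of $c_0$ gives (13) at $t=0$. Assume it at time $t$, and write $G=G_{t+1}$ and $j=j_{t+1}$. Then $k(j,t)=J-1$ and $Ge_j=\pm e_1/2$. By (5),

$$GV_t^{-1}G^\top\succeq\frac{e_1e_1^\top}{4(V_t)_{jj}} .$$

So (2) and (12) give

$$U_{t+1}\succeq\underline u_t\big(\beta+a'/L_{J-1}\big)e_1e_1^\top\succeq\underline u_{t+1}\,e_1e_1^\top .$$

The first part of (13) is equivalent to $(U_t^{-1})_{11}\le1/\underline u_t$. Every column $l\ge2$ of $G$ other than column $j$ is zero. Hence, for $l\ge2$, equations (2) and (11) give

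$$(V_{t+1})_{ll}\le\frac{\beta L_{k(l,t)}+b'\mathbf 1\{l=j\}+c_1}{\underline u_t}=\frac{L_{k(l,t+1)}}{\lambda\underline u_t}\le\frac{L_{k(l,t+1)}}{\underline u_{t+1}} .$$

This proves (13).

It follows that $\|U_t^{-1/2}e_1\|^2\le1/\underline u_t\le C(\lambda^{-t}+\epsilon)$. The hypotheses are symmetric under transposition, so after adjusting $C$ and $\lambda$, the same bound holds for $\|V_t^{-1/2}e_1\|^2$. Finally, by (4),

$$|(X_{t+1}-X_t)_{11}|\le\gamma_t\,\|U_t^{-1/2}e_1\|\,\|M_t\|\,\|V_t^{-1/2}e_1\|\le C\gamma_t(\lambda^{-t}+\epsilon).\qquad∎$$
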